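\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{Chain control sets and nonautonomous control flows:\\ a short proof of the correspondence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For nonautonomous control-affine systems with compact convex control range,
Colonius and Fabbri showed that the chain control sets correspond to the
maximal invariant chain transitive sets of the control flow, where chains do
not jump in the driving system. A short, self-contained proof of this theorem
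is given. An invariance argument replaces the recursive construction of the
controls along a chain and the accompanying estimates.
\end{abstract}

\section{Introduction\label{Section1}}

This note is concerned with chain controllability for the systems
\begin{equation}
\dot{x}(t)=f_{0}(\omega\cdot t,x(t))+\sum_{i=1}^{m}u_{i}(t)f_{i}(\omega\cdot
t,x(t)),\quad u\in\mathcal{U}, \label{control}
\end{equation}
studied by Colonius and Fabbri \cite{CF}. The state $x$ lies in a connected
smooth manifold $M$, and the system is driven by a minimal continuous flow
$(t,\omega)\mapsto\omega\cdot t$ on a compact metric space $\Omega$. The maps
$f_{i}:\Omega\times M\rightarrow TM$ are continuous, and each $f_{i}
(\omega,\cdot)$ is a $C^{1}$-vector field. The set $\mathcal{U}$ consists of
all $u\in L^{\infty}(\mathbb{R},\mathbb{R}^{m})$ with values in a given compact
convex set $U$. As in \cite{CF}, initial value problems are assumed to have
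unique maximal Carath\'{e}odory solutions.

Two kinds of chains are associated with (\ref{control}). Controlled chains lie
in $\Omega\times M$, and after every jump an arbitrary new control may be
chosen. Chains of the control flow lie in $\mathcal{U}\times\Omega\times M$,
and here the control may only make small jumps. Neither kind jumps in $\Omega$.
Among the four main results of \cite{CF}, the one that connects chain
controllability with the dynamics of the control flow is \cite[Theorem 25]{CF}:
the chain control sets correspond, by lift and projection, to the maximal
invariant chain transitive sets. This theorem is our subject, and we prove it
without additional assumptions as Theorem \ref{Theorem_equivalence}.

The autonomous version is due to Colonius and Kliemann \cite{CK93},
\cite[Theorem 4.3.11]{CK00}; see also Kawan \cite[Proposition 1.24(iv)]{Kawan13}
and Colonius, Santana, and Viscovini \cite[Theorem 2.15]{CSV}. Systems with
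almost periodic excitations were studied by Colonius and Wichtrey \cite{CW}.
There are variants of the theorem for strong chain control sets (Colonius and
Santana \cite[Theorem 5]{CS}) and for linear delay systems (Colonius
\cite[Theorem 5.2]{Col}). For a discrete time analogue in terms of closed
relations we refer to Akin \cite[Corollary 2.65]{Akin}.

The essential task is to produce chains of the control flow from controlled
chains. The proof in \cite{CF} follows the autonomous pattern. For a controlled
chain of length $n$ it defines $n+4$ controls by a recursion with four
piecewise formulas, and it bounds the resulting jumps in $\mathcal{U}$ by
truncating a series for the metric. We consider instead a single set, namely
the set $A$ of those points in $\Omega\times M$ at which chains of the flow,
starting in a given point, can arrive \emph{with any prescribed future of the
control}. A controlled chain cannot leave $A$, because the control needed for
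its next piece can be prescribed in advance. Once this is observed, the only
operation on controls is the concatenation of two of them, and no formula for
the metric is needed.

Two ingredients are retained from the classical proof: one follows the given
orbits for a long time at both ends of the chain, and controls which agree on a
long interval are close. Studying chains through sets which they cannot leave
is a familiar idea from Conley \cite{Conley}. The contribution of this note is
the choice of the set $A$.

Section \ref{Section2} fixes the notation, and Section \ref{Section3} recalls
the two kinds of chains. Section \ref{Section4} contains the proof of the
theorem, including the maximality assertions. It ends with a corollary for
global flows, which is not needed for the theorem.

\section{Preliminaries\label{Section2}}

In this section we collect the elementary facts on solutions and controls that
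will be used. Let $Z:=\Omega\times M$. For $z=(\omega,x)\in Z$ and
$u\in\mathcal{U}$ put
\[
\psi(t,z,u):=(\omega\cdot t,\varphi(t,\omega,x,u)),
\]
where $\varphi(\cdot,\omega,x,u)$ solves (\ref{control}) with initial value $x$
at time $0$. With the shift $\theta_{t}u:=u(t+\cdot)$, the control flow on
$\mathcal{U}\times Z$ and the projection to $Z$ are
\[
\Phi_{t}(u,z):=(\theta_{t}u,\psi(t,z,u))\quad\text{and}\quad\pi(u,z):=z.
\]
The flow may be local. Any condition involving $\psi(t,z,u)$ or $\Phi_{t}(u,z)$
includes the requirement that this point is defined. In particular, invariant
sets consist of orbits defined on all of $\mathbb{R}$.

For $t\geq0$, the point $\psi(t,z,u)$ depends on $u$ only through its
restriction to $[0,t]$. For fixed $t$ and $u$, the map $\psi(t,\cdot,u)$ has an
open domain and is continuous. This is the usual continuous dependence of
unique solutions on initial values and parameters.

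We fix a compatible metric on $M$ and any metric on $\mathcal{U}$ inducing the
weak$^{\ast}$ topology. Products carry the maximum metric, and all metrics are
denoted by $d$. Equalities between controls are understood almost everywhere.
The concatenation of $u,c\in\mathcal{U}$ at time $t$ is the control
\[
(u\ast_{t}c)(s):=\left\{
\begin{array}
[c]{ll}
u(s) & \text{for }s<t,\\
c(s-t) & \text{for }s\geq t.
\end{array}
\right.
\]
Thus $\theta_{t}(u\ast_{t}c)=c$ on $[0,\infty)$.

\begin{lemma}
\label{Lemma_window}Let $v\in\mathcal{U}$ and $\varepsilon>0$. If $R$ is large
enough, every $w\in\mathcal{U}$ with $w=v$ on $[-R,R]$ satisfies
$d(w,v)<\varepsilon$.
\end{lemma}

\begin{proof}
Otherwise there are $w_{k}\in\mathcal{U}$, $k\in\mathbb{N}$, with $w_{k}=v$ on
$[-k,k]$ and $d(w_{k},v)\geq\varepsilon$. But $U$ is bounded, so
$w_{k}\rightarrow v$ in the weak$^{\ast}$ topology by dominated convergence.
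\end{proof}

\section{Chain control sets and chain transitive sets\label{Section3}}

This section restates \cite[Definitions 5, 6, 18, and 19]{CF} in terms of
single steps. For two points of $Z$, or two points of $\mathcal{U}\times Z$, we
write $a\approx_{\varepsilon}a^{\prime}$ if they have the same $\Omega
$-component and $d(a,a^{\prime})<\varepsilon$.

\begin{definition}
\label{Definition_chain}Let $\varepsilon,T>0$.

(i) A controlled $(\varepsilon,T)$-step leads from $z\in Z$ to $z^{\prime}\in
Z$ if $\psi(t,z,u)\approx_{\varepsilon}z^{\prime}$ for some $t\geq T$ and
$u\in\mathcal{U}$.

(ii) An $(\varepsilon,T)$-step leads from $p\in\mathcal{U}\times Z$ to
$p^{\prime}\in\mathcal{U}\times Z$ if $\Phi_{t}p\approx_{\varepsilon}p^{\prime
}$ for some $t\geq T$.

(iii) A (controlled) $(\varepsilon,T)$-chain from $a$ to $\overline{a}$ is a
finite sequence of one or more consecutive (controlled) $(\varepsilon,T)$-steps
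starting in $a$, whose endpoint differs from $\overline{a}$ at most in the
$\Omega$-component, and there by less than $\varepsilon$.
\end{definition}

We write $z\rightsquigarrow_{c}\overline{z}$ if there are controlled
$(\varepsilon,T)$-chains from $z$ to $\overline{z}$ for all $\varepsilon,T>0$,
and $p\rightsquigarrow q$ if there are $(\varepsilon,T)$-chains from $p$ to $q$
for all $\varepsilon,T>0$.

\begin{remark}
\label{Remark_last}If $d(\Phi_{t}p^{\prime},q)<\varepsilon$ for some $t\geq T$,
then one step from $p^{\prime}$ completes an $(\varepsilon,T)$-chain to $q$.
Its endpoint has the $\Omega$-component of $\Phi_{t}p^{\prime}$ and the other
two components of $q$.
\end{remark}

\begin{definition}
\label{Definition_sets}Consider the following conditions on a nonvoid set
$E\subset Z$.

(C1) Every $z\in E$ admits a control $u$ with $\psi(t,z,u)\in E$ for all
$t\in\mathbb{R}$.

(C2) Any two points $z,\overline{z}\in E$ satisfy $z\rightsquigarrow
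_{c}\overline{z}$.

\noindent The maximal sets satisfying (C1) and (C2) are the chain control sets.
A nonvoid set $\mathcal{E}\subset\mathcal{U}\times Z$ is chain transitive if
$p\rightsquigarrow q$ for all $p,q\in\mathcal{E}$.
\end{definition}

\section{The correspondence theorem\label{Section4}}

In this section we pass from controlled chains to chains of the control flow
and then deduce the theorem.

\begin{proposition}
\label{Proposition_lift}Let $p=(u,z)$ and $q=(v,\overline{z})$ be points of
$\mathcal{U}\times Z$ such that $\psi(s,z,u)\rightsquigarrow_{c}\psi
(-t,\overline{z},v)$ for all $s,t>0$. Then $p\rightsquigarrow q$.
\end{proposition}

\begin{proof}
Fix $\varepsilon,T>0$, and take $R\geq T$ so large that Lemma
\ref{Lemma_window} applies to both $\theta_{T}u$ and $v$. Call a point of
$\mathcal{U}\times Z$ reachable if finitely many $(\varepsilon,T)$-steps lead
to it from $p$, and define
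\[
A:=\left\{  a\in Z\left\vert
\begin{array}
[c]{c}
\text{for every }c\in\mathcal{U}\text{ there is a reachable}\\
\text{point }(w,a)\text{ with }w=c\text{ on }[0,\infty)
\end{array}
\right.  \right\}  .
\]

Step 1. \emph{The point $a_{0}:=\psi(T+R,z,u)$ lies in $A$.} Given $c$, let
$w:=u\ast_{T+R}c$. Since $w=u$ up to time $T+R$, the choice of $R$ gives
$\Phi_{T}p\approx_{\varepsilon}\Phi_{T}(w,z)$. Hence $\Phi_{T}(w,z)$ is
reachable, and so is its image $(\theta_{T+R}w,a_{0})$ under $\Phi_{R}$. Here
$\theta_{T+R}w=c$ on $[0,\infty)$.

Step 2. \emph{Controlled $(\varepsilon,T)$-steps do not leave $A$.} Let $a\in
A$ and $\psi(t,a,b)\approx_{\varepsilon}a^{\prime}$, where $t\geq T$ and
$b\in\mathcal{U}$. Given $c$, choose a reachable point $(w,a)$ with
$w=b\ast_{t}c$ on $[0,\infty)$. Then
\[
\Phi_{t}(w,a)=(\theta_{t}w,\psi(t,a,b))\approx_{\varepsilon}(\theta
_{t}w,a^{\prime}).
\]
Hence $(\theta_{t}w,a^{\prime})$ is reachable, and $\theta_{t}w=c$ on
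$[0,\infty)$. Thus $a^{\prime}\in A$.

Step 3. \emph{There is an $(\varepsilon,T)$-chain from $p$ to $q$.} By
assumption, for every $\delta\in(0,\varepsilon]$ there is a controlled
$(\delta,T)$-chain from $a_{0}$ to $a_{1}:=\psi(-R,\overline{z},v)$. By Steps 1
and 2 it ends in $A$, so $a_{1}\in\mathrm{cl}A$. The continuous map
$\psi(R,\cdot,\theta_{-R}v)$ sends $a_{1}$ to $\overline{z}$, and hence some
$a\in A$ satisfies
\[
d(\psi(R,a,\theta_{-R}v),\overline{z})<\varepsilon.
\]
Choose a reachable point $(w,a)$ with $w=\theta_{-R}v$ on $[0,\infty)$. Then
$\psi(R,a,w)=\psi(R,a,\theta_{-R}v)$, and $\theta_{R}w=v$ on $[-R,\infty)$.
Therefore $d(\Phi_{R}(w,a),q)<\varepsilon$, and Remark \ref{Remark_last}
completes the chain.
\end{proof}

\medskip
The lift of a set $E\subset Z$ is
\[
L(E):=\{(u,z)\in\mathcal{U}\times Z\mid\psi(t,z,u)\in E\text{ for all }
t\in\mathbb{R}\}.
\]
We can now prove the theorem of Colonius and Fabbri.

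\begin{theorem}
\label{Theorem_equivalence}The following holds for system (\ref{control}) and
its control flow $\Phi$.

(i) For every chain control set $E\subset\Omega\times M$, the set $L(E)$ is a
maximal invariant chain transitive set.

(ii) For every maximal invariant chain transitive set $\mathcal{E}
\subset\mathcal{U}\times\Omega\times M$, the set $\pi\mathcal{E}$ is a chain
control set.
\end{theorem}

\begin{proof}
We begin with two observations which do not involve maximality.

(a) \emph{If $E$ satisfies (C1) and (C2), then $L(E)$ is invariant and chain
transitive, and $\pi L(E)=E$.} Invariance holds by the definition of $L(E)$,
the equality is (C1), and chain transitivity follows from (C2) and Proposition
\ref{Proposition_lift}.

(b) \emph{If $\mathcal{E}$ is invariant and chain transitive, then
$\pi\mathcal{E}$ satisfies (C1) and (C2), and $\mathcal{E}\subset
L(\pi\mathcal{E})$.} Invariance gives (C1) and the inclusion, and (C2) holds
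because $\pi$ maps $(\varepsilon,T)$-chains to controlled $(\varepsilon
,T)$-chains.

(i) By (a), only maximality remains to be shown. Let $\mathcal{F}\supset L(E)$
be invariant and chain transitive. Then $\pi\mathcal{F}\supset E$, so
$\pi\mathcal{F}=E$ by (b) and maximality of $E$. Hence $\mathcal{F}\subset
L(\pi\mathcal{F})=L(E)$.

(ii) By (b), only maximality remains to be shown. Let $F\supset\pi\mathcal{E}$
satisfy (C1) and (C2). Then $L(F)\supset\mathcal{E}$, so $L(F)=\mathcal{E}$ by
(a) and maximality of $\mathcal{E}$. Hence $F=\pi L(F)=\pi\mathcal{E}$.
\end{proof}

\begin{remark}
The choice $F=\pi\mathcal{E}$ in the last paragraph gives $L(\pi\mathcal{E}
)=\mathcal{E}$, so lift and projection are mutually inverse bijections between
the two families of sets. The chains obtained in Proposition
\ref{Proposition_lift} jump in $\mathcal{U}$ only in their first and last
steps. The proof uses neither compactness of $\mathcal{U}$, nor weak$^{\ast}$
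continuity of the solutions with respect to the control, nor minimality of the
driving flow.
\end{remark}

For global flows, the condition in Proposition \ref{Proposition_lift} is also
necessary, and the word ``invariant'' may be omitted from Theorem
\ref{Theorem_equivalence}. For this we use, for the first time, that the maps
$\Phi_{t}$ are continuous on $\mathcal{U}\times Z$; cf. \cite[Theorem 3]{CF}.
Invariance of maximal chain transitive sets is shown in
\cite[Proposition 2.2]{CSV} for ordinary chains, and in
\cite[Proposition 23]{CF} for chains without jumps in $\Omega$ which stay over
a compact subset of $M$. The modification of the last step below is taken from
these proofs.

\begin{corollary}
Suppose that $\Phi$ is a global flow.

(i) Points $p,q\in\mathcal{U}\times Z$ satisfy $p\rightsquigarrow q$ if and
only if $\pi\Phi_{s}p\rightsquigarrow_{c}\pi\Phi_{t}q$ for all $s,t\in
\mathbb{R}$.

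(ii) The maximal chain transitive sets are exactly the lifts of the chain
control sets.
\end{corollary}

\begin{proof}
Let $p\rightsquigarrow q$, $s,t\in\mathbb{R}$, and $\varepsilon,T>0$. In an
$(\varepsilon,T+|s|)$-chain from $p$ to $q$, replace the initial point by
$\Phi_{s}p$ and subtract $s$ from the time of the first step. This shows
$\Phi_{s}p\rightsquigarrow q$. Next choose $\delta\in(0,\varepsilon]$ such that
$d(r,q)<\delta$ implies $d(\Phi_{t}r,\Phi_{t}q)<\varepsilon$. In a
$(\delta,T+|t|)$-chain from $\Phi_{s}p$ to $q$, the last orbit segment ends in
a point $r$ with $d(r,q)<\delta$. Adding $t$ to its time and using Remark
\ref{Remark_last}, we obtain an $(\varepsilon,T)$-chain to $\Phi_{t}q$. Thus
\begin{equation}
p\rightsquigarrow q\text{ implies }\Phi_{s}p\rightsquigarrow\Phi_{t}q\text{ for
all }s,t\in\mathbb{R}. \label{shift}
\end{equation}

(i) One implication follows by projecting the chains in (\ref{shift}), and the
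other one from Proposition \ref{Proposition_lift}.

(ii) By (\ref{shift}), every chain transitive set $\mathcal{E}$ lies in the
invariant chain transitive set $\bigcup_{t\in\mathbb{R}}\Phi_{t}\mathcal{E}$.
Hence the chain transitive sets and the invariant chain transitive sets have
the same maximal members, and Theorem \ref{Theorem_equivalence} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Akin}E. Akin, \emph{Dynamical systems: discrete, continuous and
hybrid}, arXiv:2307.03815, 2023.

\bibitem{Col}F. Colonius, \emph{Control semiflows, chain controllability, and
the Selgrade decomposition for linear delay systems}, arXiv:2408.10048, 2024.

\bibitem{CF}F. Colonius and R. Fabbri, \emph{Nonautonomous control systems and
skew product flows}, arXiv:2504.21807, 2025.

\bibitem{CK93}F. Colonius and W. Kliemann, \emph{Some aspects of control
systems as dynamical systems}, J. Dynam. Differential Equations 5 (1993),
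469--494.

\bibitem{CK00}F. Colonius and W. Kliemann, \emph{The Dynamics of Control},
Birkh\"{a}user, Boston, 2000.

\bibitem{CS}F. Colonius and A. J. Santana, \emph{Strong chain control sets and
affine control systems}, arXiv:2407.18765, 2024.

\bibitem{CSV}F. Colonius, A. J. Santana, and E. C. Viscovini, \emph{Chain
controllability of linear control systems}, SIAM J. Control Optim. 62 (2024),
2387--2411. Numbering as in arXiv:2312.14595.

\bibitem{CW}F. Colonius and T. Wichtrey, \emph{Control systems with almost
periodic excitations}, SIAM J. Control Optim. 48 (2009), 1055--1079.

\bibitem{Conley}C. Conley, \emph{Isolated Invariant Sets and the Morse Index},
CBMS Regional Conference Series in Mathematics 38, Amer. Math. Soc.,
Providence, 1978.

\bibitem{Kawan13}C. Kawan, \emph{Invariance Entropy for Deterministic Control
Systems. An Introduction}, Lecture Notes in Mathematics 2089, Springer, 2013.

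\end{thebibliography}

\end{document}
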